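\documentclass[11pt,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage[margin=1.15in]{geometry}
\usepackage[colorlinks=true]{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\E}{\mathbb{E}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\abs}[1]{\lvert#1\rvert}

\begin{document}
\title[Observability by one energy estimate]{Observability of stochastic parabolic equations with analytic coefficients from measurable space--time sets by one energy estimate}
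\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
In this paper, we give a short proof of the observability estimate of Liu and Wu for a backward stochastic heat equation on the torus, observed on any space--time set $D$ of positive measure. The lower order coefficients are analytic in a fixed complex strip, with analytic norms square integrable in time uniformly in the sample point. The proof is a single It\^o computation with a bounded Fourier multiplier whose cutoff solves a Riccati equation. Its only input from unique continuation is the Poisson inequality for a strip. The resulting cost is $C\exp(C\abs{D}^{-2})$. Null controllability with one drift control follows, and so does approximate controllability when $D$ has positive measure in every terminal time layer. A separate example with a random potential shows that this last condition, stated by Liu and Wu to be necessary, is not.
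\end{abstract}
\maketitle

\section{Introduction}\label{sec:intro}

\subsection*{Motivation and deterministic background}

Null controllability of a linear parabolic equation amounts to an observability estimate for its adjoint. For open observation regions such estimates come from spectral inequalities \cite{LR} or from Carleman estimates \cite{FI}. Measurable regions were reached in \cite{AE,PW,AEWZ} and, for bounded space--time potentials, in \cite{WZ}. The usual treatment of a measurable space--time set has two stages. One proves an interpolation inequality between two times, and one sums it along a sequence of times adapted to the set. We show that, for analytic coefficients on the torus, one weighted energy estimate can replace both stages, even in the presence of multiplicative noise.

\subsection*{Stochastic observability and the analytic coefficient class}

The adjoint of a stochastic heat equation has two unknowns, a state $z$ and a martingale integrand $Z$. Carleman estimates observe both and lead to two controls \cite{TZ}. A single drift control requires observing $z$ alone. L\"u \cite{Lu} achieved this for a noise coefficient independent of the space variable. L\"u and Wang \cite{LW} allowed analytic dependence on the space variable on the torus, with observation on a cylinder over a measurable set. Huang and Liu \cite{HL} showed that Gevrey regularity of order greater than one is not enough.

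Liu and Wu \cite[Theorem~2.2]{LiuWu} extended the estimate of \cite{LW} to equations with a potential and to all measurable space--time sets of measure at least $d>0$, with cost $\exp(C(1+d^{-1})^{K})$. Their exponent $K$ depends on the dimension and on the width of analyticity. Theirs is the only earlier proof of this theorem that we know. It establishes the analyticity of $z$ by translating a Galerkin system into the complex domain. It then extends the propagation of smallness of \cite{AE,AEWZ} to Hilbert-valued functions, tracing the constants through the original proof. Finally it selects the times with large slices and applies an extension of the telescoping criterion of \cite{WZ}.

\subsection*{Contributions and comparison with existing work}

Our main contribution is a simpler proof of that theorem, under the same hypotheses and with $K=2$ (Theorem \ref{thm:obs}). Let $M_\lambda$ be the Fourier multiplier with symbol $\min\{1,e^{\varrho\abs{k}_1-\lambda}\}$, where $\varrho$ is three quarters of the width of analyticity. The key fact is deterministic and involves no equation. For every measurable $E\subset\T^n$, the function $v=M_\lambda f$ satisfies
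\[
c_0\abs{E}^2\lambda^2\norm{v}^2\le\norm{\nabla v}^2+C_0\norm{v}\big(\norm{v}+\norm{f}_{L^2(E)}\big).
\]
In the energy identity for $M_{\lambda(t)}z(t)$, the dissipation therefore pays for the growth $\lambda'=c_0\abs{D_t}^2\lambda^2$, where $D_t$ is the slice of $D$ at time $t$. This Riccati equation has a solution that is finite at time $0$ and infinite at time $T$. Since $M_\infty=0$, the terminal datum drops out of the energy estimate, and what is left is observability.

The multiplier is bounded, so no Galerkin approximation is needed, and we never prove that $z$ is analytic. The inequality is applied for each sample point, so no vector-valued function theory is needed. It holds for all slices with the same constants, so there is no selection of times, no interpolation between two times and no telescoping. The whole proof consists of Lemmas \ref{lem:mult}--\ref{lem:key} and Section \ref{subsec:pfobs}.

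Several ingredients are borrowed. Time-dependent exponential Fourier weights are familiar from Foias and Temam \cite{FT}, and weights that vanish at the terminal time from \cite{FI}. We absorb the term containing $Z$ by the It\^o correction and a random integrating factor, as in \cite{LW}. The use of the accumulated observation measure as a clock appears in \cite{WZ}. Lemma \ref{lem:poisson} is a form of the classical two-constants principle. Lyapunov functions that weight low and high frequencies differently are due to Xiang \cite{Xiang}.

The closest weights are those of Hern\'andez-Santamar\'ia and Peralta \cite{HP}. They control frequency mixing in the forward equation by truncated weights with Lipschitz logarithm, and Lemma \ref{lem:mult} is the same observation. Their argument iterates feedback controls on a cylinder over a sequence of scales. Since it rests on a spectral inequality, it needs a width of analyticity that is large in terms of the control set. What we add is the displayed inequality, valid for every width, and the continuous motion of the cutoff.

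Null controllability (Theorem \ref{thm:ctrl}) follows by the usual duality. So does approximate controllability when $D$ has positive measure arbitrarily close to time $T$ (Theorem \ref{thm:approx}). In \cite[Theorem~2.4]{LiuWu} this condition is also stated to be necessary. We do not reprove that assertion, because Proposition \ref{prop:example} is a counterexample to it. The example is independent of the other proofs.

\subsection*{Organisation}

Section \ref{sec:formulation} fixes the setting and states the results. Section \ref{sec:aux} proves three deterministic lemmas and recalls the duality identity. The results are proved in Section \ref{sec:proof}.

\section{Problem formulation and main results}\label{sec:formulation}

\subsection{Notation and the equations}

Let $n\ge1$, $T>0$ and $\T^n=(\R/2\pi\Z)^n$. The inner product and norm of $L^2(\T^n)$ are $\langle\cdot,\cdot\rangle$ and $\norm{\cdot}$. A set $E$ has Lebesgue measure $\abs{E}$ and indicator $\chi_E$. For $k\in\Z^n$ put $\abs{k}_1=\sum_j\abs{k_j}$, $e_k(x)=(2\pi)^{-n/2}e^{ik\cdot x}$ and $f_k=\langle f,e_k\rangle$.

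Let $W$ be a scalar Brownian motion on a complete probability space $(\Omega,\F,\mathbb P)$. The filtration $\mathbb F=(\F_t)$ satisfies the usual conditions and is generated by $W$ and a $\sigma$-algebra $\F_0$ independent of $W$. A subscript $\mathbb F$ on a space of processes means progressive measurability, and a subscript $\F_t$ means $\F_t$-measurability. For a random element $\xi$ of $L^2(\T^n)$ we write $\norm{\xi}_*=(\E\norm{\xi}^2)^{1/2}$.

\begin{definition}[Analytic class]
For $R>0$, the space $A_R(\T^n)$ consists of the real functions on $\T^n$ with a bounded periodic holomorphic extension to $\{\zeta\in\C^n:\max_j\abs{\operatorname{Im}\zeta_j}<R\}$. The norm $\norm{\cdot}_{A_R}$ is the supremum of the modulus of the extension.
\end{definition}

Fix $R,C_1>0$. The coefficients $a,b$ are progressively measurable and take values in $A_R(\T^n)$ for almost every $(\omega,t)$. Their norms $\alpha=\norm{a}_{A_R}$ and $\beta=\norm{b}_{A_R}$ are progressively measurable and satisfy
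\begin{equation}\label{eq:bound}
\norm{\alpha}_{L^\infty(\Omega;L^2(0,T))}+\norm{\beta}_{L^\infty(\Omega;L^2(0,T))}\le C_1.
\end{equation}
Let $D\subset\T^n\times(0,T)$ be measurable. After a change on a null set we may take it to be Borel. Put
\[
D_t=\{x:(x,t)\in D\},\qquad \Phi(t)=\int_t^T\abs{D_s}^2\dd s .
\]
The adjoint equation and the controlled equation on $\T^n\times(0,T)$ are
\begin{align}
\dd z+\Delta z\dd t&=(az-bZ)\dd t+Z\dd W, & z(T)&=z_T\in L^2_{\F_T}(\Omega;L^2(\T^n)),\label{eq:bwd}\\
\dd y-\Delta y\dd t&=(-ay+\chi_Du)\dd t+by\dd W, & y(0)&=y_0\in L^2_{\F_0}(\Omega;L^2(\T^n)),\label{eq:ctrl}
\end{align}
with $u\in\mathcal U:=L^2_{\mathbb F}(0,T;L^2(\T^n))$. As in \cite{LW,LiuWu}, solutions are the unique weak solutions with
\begin{equation}\label{eq:class}
y,z\in L^2_{\mathbb F}(\Omega;C([0,T];L^2(\T^n)))\cap L^2_{\mathbb F}(0,T;H^1(\T^n)),\qquad Z\in\mathcal U,
\end{equation}
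provided by the standard theory \cite[Chapters~3 and~4]{LZ}. In the control statements all functions are real-valued. Equation \eqref{eq:ctrl} is approximately controllable at time $T$ if, for every $y_0$, the states $y(T)$ with $u\in\mathcal U$ are dense in $L^2_{\F_T}(\Omega;L^2(\T^n))$. By linearity it suffices that the space $\mathcal Y$ of these states for $y_0=0$ be dense.

\subsection{Main results}

The three theorems hold for all $a,b$ as above. The first is the main one.

\begin{theorem}[Observability]\label{thm:obs}
There are $c_0=c_0(n,R)>0$ and $C_2=C_2(n,R,C_1,T)$ such that every solution of \eqref{eq:bwd} satisfies
\begin{equation}\label{eq:main}
\norm{z(t)}_*\le C_2\exp\Big(\frac1{c_0\Phi(t)}\Big)\int_0^T\big(\E\norm{z(s)}^2_{L^2(D_s)}\big)^{1/2}\dd s
\end{equation}
for every $t\in[0,T)$ with $\Phi(t)>0$. In particular, there is $C=C(n,R,C_1,T)$ such that, if $\abs{D}\ge d>0$, then
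\begin{align}
\norm{z(0)}_*&\le\exp\big(C(1+d^{-1})^2\big)\int_0^T\big(\E\norm{z(s)}^2_{L^2(D_s)}\big)^{1/2}\dd s,\label{eq:obsL1}\\
\E\norm{z(0)}^2&\le\exp\big(C(1+d^{-1})^2\big)\,\E\iint_D\abs{z}^2\dd x\dd s.\label{eq:obsL2}
\end{align}
\end{theorem}

\begin{theorem}[Null controllability]\label{thm:ctrl}
Let $\abs{D}\ge d>0$. For every $y_0$ there is $u\in\mathcal U$, vanishing outside $D$, such that $y(T)=0$ almost surely and, with $C=C(n,R,C_1,T)$,
\[
\operatorname*{ess\,sup}_{0<t<T}\norm{u(t)}_*\le e^{C(1+d^{-1})^2}\norm{y_0}_*,\qquad
\norm{u}_{\mathcal U}^2\le e^{C(1+d^{-1})^2}\norm{y_0}_*^2 .
\]
\end{theorem}

\begin{theorem}[Approximate controllability]\label{thm:approx}
Equation \eqref{eq:ctrl} is approximately controllable at time $T$ provided that
\begin{equation}\label{eq:accum}
\abs{D\cap(\T^n\times(t,T))}>0\qquad\text{for all }t\in(0,T).
\end{equation}
\end{theorem}

The converse of Theorem \ref{thm:approx} fails within the same class of coefficients.

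\begin{proposition}[Condition \eqref{eq:accum} is not necessary]\label{prop:example}
Let $b=0$ and $D=\T^n\times(0,T/2)$. There is a bounded random coefficient $a$ satisfying \eqref{eq:bound} for which \eqref{eq:ctrl} is approximately controllable at time $T$.
\end{proposition}

\subsection{Remarks}

\begin{remark}[The cost]
Estimates \eqref{eq:obsL1} and \eqref{eq:obsL2} are those of \cite[Theorem~2.2]{LiuWu} with $K=2$, and Theorem \ref{thm:ctrl} is \cite[Theorem~2.3]{LiuWu} with $K=2$. We do not claim that this exponent is optimal. For a cylinder $G\times(0,T)$ one has $\Phi(0)=T\abs{G}^2$, so \eqref{eq:main} has the familiar form $e^{C/T}$ in small time.
\end{remark}

\begin{remark}[The necessity assertion]
The argument for the necessity of \eqref{eq:accum} in \cite{LiuWu} prescribes $Z$ and solves \eqref{eq:bwd} forward in time. When $a$ and $b$ do not depend on $x$, one can work with spatially constant solutions, and the step is legitimate. In general it is an initial value problem for a backward heat equation, which need not be solvable. The observability and null controllability theorems of \cite{LiuWu} do not use this step.
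\end{remark}

\section{Auxiliary results}\label{sec:aux}

We fix
\[
r=\frac R4,\qquad L=\sum_{k\in\Z^n}e^{-r\abs{k}_1},\qquad \kappa=\Big(4r\cosh\frac{\pi^2}{2r}\Big)^{-n}.
\]
Then $L\ge1$, and $\kappa\le(2\pi)^{-n}$ because $\cosh s\ge s$. For $\lambda\ge0$ define
\[
M_\lambda f=\sum_k m_\lambda(k)f_ke_k,\qquad m_\lambda(k)=\min\{1,e^{3r\abs{k}_1-\lambda}\}.
\]
Clearly $e^{-\lambda}\norm{f}\le\norm{M_\lambda f}\le\norm{f}$, and $M_\lambda f\to0$ in $L^2(\T^n)$ as $\lambda\to\infty$.

\subsection{Multiplication by an analytic function}

\begin{lemma}[Uniform multiplier bound]\label{lem:mult}
For $h\in A_R(\T^n)$, $f\in L^2(\T^n)$ and $\lambda\ge0$,
\[
\norm{M_\lambda(hf)}\le L\norm{h}_{A_R}\norm{M_\lambda f}.
\]
\end{lemma}

\begin{proof}
Shifting the contour of integration gives $h=\sum_l\hat h(l)e^{il\cdot x}$ with $\abs{\hat h(l)}\le\norm{h}_{A_R}e^{-4r\abs{l}_1}$. Since $m_\lambda(k+l)\le e^{3r\abs{l}_1}m_\lambda(k)$, we have $\norm{M_\lambda(e^{il\cdot x}f)}\le e^{3r\abs{l}_1}\norm{M_\lambda f}$. Sum over $l$.
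\end{proof}

\subsection{A weighted Poincar\'e inequality}

Put $\Sigma=\{\zeta\in\C^n:0\le\operatorname{Im}\zeta_j\le2r\text{ for all }j\}$ and $\mathbf 1=(1,\dots,1)$.

\begin{lemma}[Poisson inequality]\label{lem:poisson}
Let $F$ be a trigonometric polynomial with $\abs{F}\le1$ on $\Sigma$. For every $x\in\R^n$ and every measurable $E\subset\T^n$,
\[
\log\abs{F(x+ir\mathbf 1)}\le\kappa\int_E\log\abs{F}.
\]
\end{lemma}

\begin{proof}
Let first $n=1$. The Poisson inequality for a bounded holomorphic function in a strip (see \cite[Section~1.3]{Gra}) reads
\[
\log\abs{F(x+ir)}\le\int_\R\frac{\log\abs{F(x+s)}+\log\abs{F(x+s+2ir)}}{4r\cosh(\pi s/(2r))}\dd s .
\]
It is the sub-mean value inequality on the unit disc, transported by $\zeta\mapsto\tanh\frac{\pi(\zeta-x-ir)}{4r}$. Both logarithms are nonpositive. Keeping only the first, and only for $\abs{s}\le\pi$, gives the claim for $E=\T^1$. For general $n$, apply this in each variable in turn to get the claim for $E=\T^n$. Finally $\int_{\T^n}\log\abs{F}\le\int_E\log\abs{F}$.
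\end{proof}

\begin{lemma}[Weighted Poincar\'e inequality]\label{lem:key}
There are $c_0,C_0>0$, depending only on $n$ and $R$, such that for every $\lambda\ge0$, every measurable $E\subset\T^n$ and every $f\in H^1(\T^n)$, the function $v=M_\lambda f$ satisfies
\begin{equation}\label{eq:key}
c_0\abs{E}^2\lambda^2\norm{v}^2\le\norm{\nabla v}^2+C_0\norm{v}\big(\norm{v}+\norm{f}_{L^2(E)}\big).
\end{equation}
\end{lemma}

\begin{proof}
By homogeneity assume $\norm{v}+\norm{f}_{L^2(E)}=1$. Put
\[
\sigma=\kappa\abs{E}\lambda\in[0,\lambda],\qquad p=\sum_{3r\abs{k}_1\le\lambda}f_ke_k,\qquad F=\frac{p}{Le^{\lambda}} .
\]

Step 1. The modes omitted from $p$ have $f_k=v_k$, so $\norm{p}_{L^2(E)}\le\norm{f}_{L^2(E)}+\norm{v}=1$. The retained modes have $\abs{f_k}=e^{\lambda-3r\abs{k}_1}\abs{v_k}\le e^{\lambda-3r\abs{k}_1}$. As $\abs{e_k}\le e^{2r\abs{k}_1}$ on $\Sigma$, we get $\abs{F}\le1$ on $\Sigma$. Since $\log\abs{F}\le\abs{p}^2-\lambda$, Lemma \ref{lem:poisson} gives
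\[
\log\abs{F(x+ir\mathbf 1)}\le\kappa(1-\lambda\abs{E})\le1-\sigma .
\]
Parseval's identity for $x\mapsto p(x+ir\mathbf 1)$ now yields, with $B=(2\pi)^{n/2}eL$,
\begin{equation}\label{eq:shift}
\Big(\sum_{3r\abs{k}_1\le\lambda}e^{-2r\abs{k}_1}\abs{f_k}^2\Big)^{1/2}\le\norm{p(\cdot+ir\mathbf 1)}\le Be^{\lambda-\sigma}.
\end{equation}

Step 2. Let $P$ be the orthogonal projection onto the modes with $8r\abs{k}_1\le\sigma$. These modes occur in $p$, and for them
\[
\abs{v_k}=e^{3r\abs{k}_1-\lambda}\abs{f_k}\le e^{\sigma/2-\lambda}e^{-r\abs{k}_1}\abs{f_k}.
\]
Hence $\norm{Pv}\le Be^{-\sigma/2}$ by \eqref{eq:shift}. All other modes satisfy $\sigma^2\le64r^2\abs{k}_1^2\le4nR^2\abs{k}^2$. Since $\sigma^2e^{-\sigma/2}\le3$,
\[
\sigma^2\norm{v}^2\le4nR^2\norm{\nabla v}^2+\sigma^2\norm{Pv}\norm{v}\le4nR^2\norm{\nabla v}^2+3B\norm{v}.
\]
This is \eqref{eq:key} with $c_0=\kappa^2/(4nR^2)$ and $C_0=3B/(4nR^2)$.
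\end{proof}

\subsection{Duality}

The following standard identity is needed only for the control statements.

\begin{lemma}[Duality identity]\label{lem:duality}
Real solutions of \eqref{eq:bwd} and \eqref{eq:ctrl} satisfy
\[
\E\langle y(T),z_T\rangle-\E\langle y_0,z(0)\rangle=\langle u,\chi_Dz\rangle_{\mathcal U}.
\]
\end{lemma}

\begin{proof}
Apply It\^o's product rule to $y_k\overline{z_k}$, in which the terms containing $\abs{k}^2$ cancel. By \eqref{eq:bound} and \eqref{eq:class}, the stochastic integrals have mean zero and the remaining terms can be summed over $k$ under $\E\int_0^T$. Their sum is $\langle-ay+\chi_Du,z\rangle+\langle y,az-bZ\rangle+\langle by,Z\rangle=\langle u,\chi_Dz\rangle$.
\end{proof}

\section{Proof of the main results}\label{sec:proof}

\subsection{Proof of Theorem \ref{thm:obs}}\label{subsec:pfobs}

\begin{proof}
Take $c_0,C_0$ from Lemma \ref{lem:key}. For $\varepsilon>0$ put
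\[
\lambda(t)=\frac1{\varepsilon+c_0\Phi(t)},\qquad v(t)=M_{\lambda(t)}z(t),\qquad V(t)=M_{\lambda(t)}Z(t).
\]
The function $\lambda$ is Lipschitz, with $\lambda(T)=1/\varepsilon$ and $\lambda'=c_0\abs{D_t}^2\lambda^2$ almost everywhere. Put also
\[
g=az-bZ,\qquad\gamma=2C_0+2L\alpha+L^2\beta^2,\qquad\Gamma(t)=\exp\int_0^t\gamma\dd s .
\]
By \eqref{eq:bound}, $1\le\Gamma\le\Gamma_0:=\exp(2C_0T+2LC_1T^{1/2}+L^2C_1^2)$ almost surely.

Step 1. We write the energy inequality. Each mode satisfies $\dd z_k=(\abs{k}^2z_k+g_k)\dd t+Z_k\dd W$, and $t\mapsto m_{\lambda(t)}(k)$ is Lipschitz with logarithmic derivative at least $-\lambda'$. Apply the scalar It\^o formula to $\Gamma\,m_{\lambda}(k)^2\abs{z_k}^2$, take expectations and sum over $k$. This gives
\begin{multline}\label{eq:energy}
\E\big[\Gamma(T)\norm{v(T)}^2\big]-\E\big[\Gamma(t)\norm{v(t)}^2\big]\\
\ge\E\int_t^T\Gamma\Big(2\norm{\nabla v}^2-2\lambda'\norm{v}^2+2\operatorname{Re}\langle M_\lambda g,v\rangle+\norm{V}^2+\gamma\norm{v}^2\Big)\dd s .
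\end{multline}
Here the stochastic integrals have mean zero because $\E[\sup_s\norm{z(s)}(\int_0^T\norm{Z}^2\dd s)^{1/2}]<\infty$. The summation is justified by dominated convergence, since $m_\lambda\le1$ and, by \eqref{eq:bound} and \eqref{eq:class},
\[
\E\int_0^T\big(\norm{\nabla z}^2+(\lambda'+\gamma)\norm{z}^2+\norm{g}\norm{z}+\norm{Z}^2\big)\dd s<\infty .
\]

Step 2. We bound the integrand for almost every $(\omega,s)$. Lemma \ref{lem:key} with $E=D_s$ gives
\[
2\norm{\nabla v}^2-2\lambda'\norm{v}^2\ge-2C_0\norm{v}^2-2C_0\norm{v}\norm{z}_{L^2(D_s)},
\]
and Lemma \ref{lem:mult} gives
\[
2\operatorname{Re}\langle M_\lambda g,v\rangle+\norm{V}^2\ge-2L\alpha\norm{v}^2-2L\beta\norm{V}\norm{v}+\norm{V}^2\ge-(2L\alpha+L^2\beta^2)\norm{v}^2 .
\]
By the choice of $\gamma$, the integrand in \eqref{eq:energy} is at least $-2C_0\Gamma_0\norm{v}\norm{z}_{L^2(D_s)}$.

Step 3. Let $S=\sup_{0\le t\le T}\norm{v(t)}_*<\infty$ and let $I$ be the integral in \eqref{eq:main}. Steps 1 and 2 and the Cauchy--Schwarz inequality on $\Omega$ give $S^2\le\Gamma_0\norm{v(T)}_*^2+2C_0\Gamma_0SI$. Hence, if $\Phi(t)>0$,
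\[
e^{-1/(c_0\Phi(t))}\norm{z(t)}_*\le e^{-\lambda(t)}\norm{z(t)}_*\le S\le\Gamma_0^{1/2}\norm{M_{1/\varepsilon}z_T}_*+2C_0\Gamma_0I .
\]
As $\varepsilon\to0$, dominated convergence gives $\norm{M_{1/\varepsilon}z_T}_*\to0$. This proves \eqref{eq:main} with $C_2=2C_0\Gamma_0$. Finally, the Cauchy--Schwarz inequality in time gives $\Phi(0)\ge\abs{D}^2/T$ and $I^2\le T\,\E\iint_D\abs{z}^2\dd x\dd s$, so \eqref{eq:obsL1} and \eqref{eq:obsL2} follow.
\end{proof}

\subsection{Proof of Theorem \ref{thm:ctrl}}

\begin{proof}
Let $\Lambda$ be $\norm{y_0}_*$ times the constant in \eqref{eq:obsL1}. For $w\in\mathcal U$ put $N(w)=\int_0^T\norm{w(t)}_*\dd t$, so that $N(w)\le T^{1/2}\norm{w}_{\mathcal U}$. As $z$ ranges over the solutions of \eqref{eq:bwd}, estimate \eqref{eq:obsL1} shows that $\chi_Dz\mapsto-\E\langle y_0,z(0)\rangle$ is a well defined linear functional dominated by $\Lambda N$. By the Hahn--Banach and Riesz theorems there is $u\in\mathcal U$ with
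\[
\langle u,\chi_Dz\rangle_{\mathcal U}=-\E\langle y_0,z(0)\rangle\ \text{ for all }z,\qquad\abs{\langle u,w\rangle_{\mathcal U}}\le\Lambda N(w)\ \text{ for all }w\in\mathcal U .
\]
Take $w=\chi_Ju$ with $J=\{t:\norm{u(t)}_*>\Lambda\}$. Then $\int_J\norm{u}_*^2\dd t\le\Lambda\int_J\norm{u}_*\dd t$, which forces $\abs{J}=0$. This gives both bounds, after enlarging $C$. Replacing $u$ by $\chi_Du$ preserves the bounds and the first identity. By Lemma \ref{lem:duality}, $\E\langle y(T),z_T\rangle=0$ for every $z_T$, so $y(T)=0$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:approx}}

\begin{proof}
Let $z_T$ be orthogonal to $\mathcal Y$. Lemma \ref{lem:duality} with $y_0=0$ and $u=\chi_Dz$ gives $\chi_Dz=0$. By \eqref{eq:accum}, $\Phi(t)>0$ for all $t<T$, so \eqref{eq:main} gives $z(t)=0$ for all $t<T$. By continuity $z_T=0$. Hence $\mathcal Y$ is dense.
\end{proof}

\subsection{Proof of Proposition \ref{prop:example}}

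\begin{proof}
We switch a fixed potential on or off according to the noise. Put
\[
\mu=C_1T^{-1/2},\qquad q(x)=\mu\sum_{j\ge1}2^{-j}e^{-R2^j}\cos(2^jx_1),\qquad H=-\Delta+q .
\]
Then $\norm{q}_{A_R}\le\mu$, and $H$ is self-adjoint and bounded below on $L^2(\T^n)$.

Step 1. Put $\norm{f}_\varrho^2=\sum_ke^{2\varrho\abs{k_1}}\abs{f_k}^2$ and $X=\{f:\norm{f}_R<\infty\}$. We claim that $e^{-\tau H}$ maps $L^2(\T^n)$ into $X$ for every $\tau>0$. With $\nu=R/\tau$, we have
\[
\norm{qf}_\varrho\le\mu\norm{f}_\varrho,\qquad\norm{e^{s\Delta}f}_{\varrho+\nu s}\le e^{\nu^2s/4}\norm{f}_\varrho\qquad(0\le\varrho\le R,\ s\ge0).
\]
Inserting these bounds in the iterated Duhamel series
\[
e^{-\tau H}f=\sum_{m\ge0}(-1)^m\int_{0<s_1<\dots<s_m<\tau}e^{(\tau-s_m)\Delta}q\,e^{(s_m-s_{m-1})\Delta}\cdots q\,e^{s_1\Delta}f\dd s_1\cdots\dd s_m
\]
gives $\norm{e^{-\tau H}f}_R\le e^{(\nu^2/4+\mu)\tau}\norm{f}$.

Step 2. We claim that, for every $\tau>0$, the pairs $(e^{-\tau H}\xi,e^{\tau\Delta}\xi)$ with $\xi\in L^2(\T^n)$ are dense in $L^2(\T^n)\times L^2(\T^n)$. Let $(g,-h)$ be orthogonal to all of them, so that $f:=e^{-\tau H}g=e^{\tau\Delta}h$. By Step 1, $H^mf=e^{-\tau H/2}H^me^{-\tau H/2}g\in X$ for every $m\ge0$. Also $\abs{f_k}\le e^{-\tau\abs{k}^2}\norm{h}$, so $\Delta^2f\in X$. Therefore
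\[
\Delta(qf)=qHf-H^2f+\Delta^2f\in X .
\]
Fix $l\in\Z^n$, put $k=l+(2^j,0,\dots,0)$ and let $j\to\infty$. The last display gives $(qf)_k=O(4^{-j}e^{-R2^j})$. On the other hand, every other frequency of $q$ lies at distance at least $2^{j-1}$ from $(2^j,0,\dots,0)$, so
\[
(qf)_k=\mu2^{-j-1}e^{-R2^j}f_l+O\big(e^{-\tau(2^{j-1}-\abs{l})^2}\big).
\]
Comparing the two gives $f_l=0$. Thus $f=0$, and $g=h=0$ because both semigroups are injective.

Step 3. Put $t_j=(1-2^{-j})T$ for $j\ge1$. Together with $\F_0$, the events $\{W(s)\le c\}$ with rational $s\in(0,T)$ and rational $c$ generate $\F_T$. List them as $B_1,B_2,\dots$, inserting empty sets where necessary so that $B_j\in\F_{t_j}$. Define
\[
a(\omega,t,x)=q(x)\sum_{j\ge1}\chi_{B_j}(\omega)\chi_{(t_j,t_{j+1}]}(t).
\]
This coefficient is predictable and satisfies \eqref{eq:bound}. Let $\mathcal G_j=\F_0\vee\sigma(B_1,\dots,B_{j-1})$, and let $\mathcal Y_j$ be the closure of the space of states $y(t_j)$ reachable from $y_0=0$. We show by induction that
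\begin{equation}\label{eq:induction}
L^2_{\mathcal G_j}(\Omega;L^2(\T^n))\subset\mathcal Y_j .
\end{equation}
An $\F_0$-measurable control $u$ that is constant in time on $(0,t_1)$ gives $y(t_1)=\int_0^{t_1}e^{s\Delta}u\dd s$. This Fourier multiplier has a positive symbol, hence dense range, and \eqref{eq:induction} holds for $j=1$.

Assume \eqref{eq:induction} for some $j$, and let $G\in\mathcal G_j$, $\xi\in L^2(\T^n)$ and $\tau=t_{j+1}-t_j$. The free evolution is bounded and maps $\mathcal Y_j$ into $\mathcal Y_{j+1}$. It sends $\chi_G\xi$ to $\chi_{G\cap B_j}e^{-\tau H}\xi+\chi_{G\setminus B_j}e^{\tau\Delta}\xi$. By Step 2, $\mathcal Y_{j+1}$ contains $\chi_{G\cap B_j}\xi'+\chi_{G\setminus B_j}\xi''$ for all $\xi',\xi''\in L^2(\T^n)$. These variables span a dense subspace of $L^2_{\mathcal G_{j+1}}(\Omega;L^2(\T^n))$, which completes the induction.

Step 4. Let $\eta\in L^2_{\mathcal G_i}(\Omega;L^2(\T^n))$ and $j\ge i$. By \eqref{eq:induction}, the state $\eta_j$ obtained from $\eta$ by free evolution from $t_j$ to $T$ belongs to $\overline{\mathcal Y}$. Since $\abs{a}\le\mu$, Duhamel's formula gives
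\[
\norm{\eta_j-e^{(T-t_j)\Delta}\eta}_*\le\big(e^{\mu(T-t_j)}-1\big)\norm{\eta}_* .
\]
Hence $\eta_j\to\eta$, and $\eta\in\overline{\mathcal Y}$. The $\sigma$-algebras $\mathcal G_i$ increase and generate $\F_T$, so such variables $\eta$ are dense in $L^2_{\F_T}(\Omega;L^2(\T^n))$. Thus $\mathcal Y$ is dense.
\end{proof}

\end{document}
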